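# The Price of One Cut

Claude

*Autonomous unpublished manuscript*

### Relative to a random oracle, efficient single-copy certification must measure nearly all qubits at once

**Abstract.** Single-qubit measurements suffice to certify every $n$-qubit pure state from $O(n)$ copies, and nearly every one from $O(1)$ copies. These tests query amplitudes or marginals of the target, which can be hard to compute even when the target is easy to prepare. We ask whether simple measurements suffice for an *efficient* tester who knows a circuit for the target and owns a quantum computer.

Relative to a random oracle, and for tests that measure one copy at a time, they do not. We give a state, prepared by Clifford gates and one oracle query, that no such test distinguishes from the maximally mixed state with polynomially many copies and queries, unless it measures $n-O(\log n)$ qubits jointly. This threshold is optimal. Two quantum computers that share a similar state equally must exchange $n/2-O(\log n)$ qubits per copy, if one of them keeps no quantum memory between copies.

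We also prove that the two-basis amplitude oracle of Coladangelo, Li, Slote, and Wu does not suffice for all targets: single-copy tests measuring up to $n/16$ qubits at a time need $2^{\Omega(n)}$ copies and queries in total. Finally, some limit on memory is necessary in the two-party bound. Two parties who store their shares of four copies can certify every efficiently preparable pure state in polynomial time with classical communication alone.

## 1 Introduction

A certification test receives a description of an $n$-qubit target $|\psi\rangle$ and copies of a lab state $\rho$. It should accept when $\rho$ is the target and reject when $\langle\psi|\rho|\psi\rangle$ is small. If a circuit for the target is known, one can run it backwards on the lab state and check for $|0^n\rangle$. This test is efficient, but it requires coherent control of all $n$ qubits at once.

Much simpler measurements contain enough information. Huang, Preskill, and Soleimanifar [HPS25] certify almost all targets with single-qubit measurements. Gupta, He, and O'Donnell [GHO25] certify all targets with adaptive ones. Coladangelo, Li, Slote, and Wu [CLSW26] obtain constant robustness and constant copy complexity for almost all targets, using the standard and Hadamard bases and one $O(\log n)$-qubit measurement. That last measurement was then removed in [CLS26].

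**Efficient certification.** Each of these tests consults an oracle for amplitudes or marginals of the target. A circuit for $|\psi\rangle$ does not in general make these numbers easy to compute, even on a quantum computer. The authors of [CLSW26] point out this tension in their access model and expect their post-processing to be inefficient in general.

This could be a feature of the known protocols only. A tester with a quantum computer can prepare its own copies of the target, reflect about it, and simulate the experiment. We might also allow it far larger measurements than those above.

> *Can every efficiently preparable state be certified efficiently without measuring nearly all of its qubits together?*

### 1.1 Main results

We answer this question negatively for single-copy tests, relative to a random oracle.

A *$b$-qubit test* processes one copy at a time. Its controller repeatedly sends a classical instruction to a measuring device. The device measures at most $b$ unmeasured qubits of the copy, returns a classical outcome, and discards its qubits. All choices may be adaptive. The controller and the device may both be quantum computers with ancillas and oracle access.

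The *cost* of a test is its total number of copies and queries. Other computation is free. Its *advantage* $\operatorname{adv}$ between two lab states is the difference of its acceptance probabilities.

For $\sigma:\{0,1\}^n\to\{\pm1\}$, let $D_\sigma|x\rangle=\sigma(x)|x\rangle$. For a graph $G$ on the qubits, let $U_G$ apply a controlled-$Z$ gate along each edge.

**Theorem 1** (Nearly global measurements are necessary). *For all large $n$ there is a graph $G$ with the following property. Let $\sigma$ be a uniformly random oracle, and let*
$$|\psi_\sigma\rangle=U_G\,H^{\otimes n}D_\sigma H^{\otimes n}|0^n\rangle .$$
*For every integer $1\le h\le n/20$ and every $(n-2h)$-qubit test of cost $q$, the advantage between $\psi_\sigma$ and the maximally mixed state satisfies*
$$\mathbf E_\sigma[\operatorname{adv}^2]=O(n\,q^5\,2^{-h}).$$

Thus leaving $\omega(\log n)$ qubits out of every measurement forces superpolynomial cost, and measurements on $0.99n$ qubits force exponential cost. The obstruction is purely computational, since [GHO25] certifies the same state from $O(n)$ copies. The threshold is optimal, since leaving out $O(\log n)$ qubits costs only a polynomial factor (Appendix A).

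Certification is also hard for nearly all targets, under a form of access that suffices to prepare them.

**Corollary 1** (Nearly all targets). *Take $G$ and $h$ as in Theorem 1. Write a Haar-random target as $\sum_x\sigma(x)a_x\,U_GH^{\otimes n}|x\rangle$, with $\sigma(x)=\pm1$ and $\operatorname{Re}a_x>0$. Consider an $(n-2h)$-qubit test of cost $q$ that knows every $a_x$ and has oracle access to $\sigma$. For all but an $O(n^2q^52^{-h})$ fraction of targets, its advantage between the target and some state of fidelity at most $3n2^{-n}$ is below $1/3$.*

Our second theorem allows two-way interaction and quantum communication.

**Theorem 2** (Two laboratories). *Let $n$ be even and let $\sigma$ be a uniformly random oracle. Alice and Bob each hold $n/2$ qubits of*
$$|\psi_\sigma\rangle=2^{-n/2}\sum_x\sigma(x)|\mathrm{Bell}_x\rangle ,$$
*where the sum is over the Bell basis of $n/2$ shared pairs. They receive one copy at a time, and Bob keeps no quantum memory between copies. They may communicate classically without limit and exchange $e$ qubits per copy. At cost $q$, their advantage between $\psi_\sigma$ and the maximally mixed state satisfies*
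$$\mathbf E_\sigma[\operatorname{adv}^2]=O(n\,q^5\,2^{e-n/2}).$$

Up to $O(\log n)$ qubits, an efficient protocol can therefore do no better than sending Bob's whole share to Alice. On average this state has $n/2-O(1)$ ebits of entanglement, and either party can prepare it with one query. Yet with classical communication, efficient protocols in this model see no correlation in it at all.

Our third theorem concerns the access model of [CLSW26], which returns amplitudes in the standard and Hadamard bases. That paper asks whether its protocol can be modified to cover all targets. We show that this is impossible within its access model, even without robustness.

**Theorem 3** (Two bases do not suffice for all targets). *There is a constant $c>0$ such that the following holds for all large $n$ divisible by $4$. Suppose that for every target, given its two-basis oracle, a test accepts the target and rejects every orthogonal state, each with probability at least $2/3$. Then its cost is at least $2^{cn}$ in each of these cases.*

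1. *It is an $(n/16)$-qubit test.*
2. *It is a two-party protocol across a fixed equal bipartition. Each round uses $T\le cn/\log n$ copies and at most $cn$ qubits of communication, and Bob keeps no quantum memory between rounds.*

### 1.2 Our hard states

Theorems 1 and 2 use the same recipe: fix a basis of highly entangled states and superpose its elements with random signs. In a product basis, this gives the phase states that [HPS25] certifies efficiently. The state of Theorem 2 differs from a phase state by a single layer of two-qubit gates. Theorem 4 below covers every basis, with a bound governed by the largest Schmidt coefficient of its elements.

Theorem 3 needs a state whose amplitudes are easy to compute. We use a sparse superposition of random strings, each of which carries its own index as a linear syndrome. The index is stored twice, once for each basis. Neither side of a balanced cut reveals more than $O(1)$ bits about it.

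### 1.3 Proof ideas

**Crossing the runs.** Let $M$ be the acceptance operator of a two-party protocol with classical communication. The entry $\langle z'|M|z\rangle$ is an inner product of two runs, one on $z$ and one on $z'$. After conjugating Bob's operations, it is also an inner product of two *crossed* runs. In the first, Alice receives her bits from $z$ and Bob receives his from $z'$. In the second, they trade places.

This is partial transposition, a standard tool for data hiding. A trace-norm bound cannot finish the argument here, because an unbounded test does certify the state. We use the additional fact that the crossed runs make few queries.

**First and last queries.** The term $\sigma(x)\sigma(y)|e_x\rangle\langle e_y|$ of the target averages to zero unless both $x$ and $y$ are queried. We group contributions by the first and last query to each. At those two moments the index is present in the query register. The entire sum over $x$ can then be performed by copying that register and later erasing the copy, which costs nothing in operator norm.

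It remains to view $e_x$ as a matrix from the coordinates already used to those still to come. If its squared Schmidt coefficients are at most $\lambda$, this costs a factor $\sqrt{2^n\lambda}$. Two such factors and the normalization $2^{-n}$ leave $\lambda$. The accounting remains valid when the cut is chosen adaptively.

### 1.4 Discussion and future work

**Quantum memory.** The restriction on Bob in Theorem 2 cannot be dropped. Several copies of a pure state contain entanglement that can be extracted without knowing the state [MH07]. Appendix B turns this into a test.

**Proposition 1.** *Suppose two parties know a size-$s$ circuit that prepares a bipartite state $|\psi\rangle$ and returns its ancillas to zero. Given independent copies of $\rho$, they can distinguish $\rho=\psi$ from $\langle\psi|\rho|\psi\rangle\le1-\epsilon$ with error at most $1/3$ in time $\operatorname{poly}(s,n,1/\epsilon)$. They communicate only classically, and they hold at most four lab copies at any time.*

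**Beyond oracles.** Our lower bounds count queries. They do not prove hardness for an explicit circuit family. Replacing $\sigma$ by a public hash function gives a concrete candidate, and it would be valuable to obtain Theorem 2 from a standard cryptographic assumption.

**Random circuits.** Random circuit experiments are one of the applications proposed in [CLSW26]. Corollary 1 suggests that local tests for their outputs need expensive computation even with a quantum computer. We do not prove this for brickwork circuits.

### 1.5 Access model

**Definition 1** (Oracles). A query to a function $F$ is the unitary $|x,y\rangle\mapsto|x,y\oplus F(x)\rangle$, with signs encoded as bits. A test depends on $F$ only through its queries. The *two-basis oracle* of $\psi$ takes a string $z$ and returns $\langle z|\psi\rangle$ or $\langle z|H^{\otimes n}|\psi\rangle$, as requested.

All our lower bounds are proved in one model.

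**Definition 2** (Split tests). Let $\mathcal C$ be a family of bipartitions, or *cuts*, of $[n]$. A *split test* with parameters $(\mathcal C,T,e)$ is run by Alice and Bob in rounds. Each round has $T$ fresh copies, initially held by neither party. Every step is chosen as a function of the public transcript and is one of the following:

- a party applies an instrument to its registers and announces the outcome;
- a party queries the oracle;
- an undelivered lab qubit is delivered to one party;
- a party sends a qubit to the other.

On every branch, at most $e$ qubits are sent per round. Each copy is fully delivered by the end of its round, and the resulting cut lies in $\mathcal C$. Bob discards his qubits after each round, while Alice may keep hers. The verdict is a function of the transcript. Dimensions, outcome sets and the number of steps are finite but otherwise unrestricted.

A $b$-qubit test becomes a split test with $T=1$ and $e=0$ under any rule that assigns each measurement, when it is requested, to one party. Alice runs the controller. Qubits that would go unmeasured are measured one at a time at the end of the round.

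### 1.6 Additional related work

The exponential lower bound in [GHO25] is statistical and applies to tests with little adaptivity. Du et al. [DCY+26] prove lower bounds for low-depth measurements. No such statistical obstruction exists in our model: local operations and classical communication distinguish any two orthogonal pure states [WSHV00] and certify any bipartite pure state from $O(1)$ copies [LHZ19]. Carrasco et al. [CEG+26] give cryptographic applications of computationally efficient certification.

Two lines of work are closest to our bounds. First, measuring the state of Theorem 1 in the standard basis is Fourier sampling. The black-box hardness of distinguishing Fourier samples from uniform strings is studied in [AH23, BBF+26]. Theorem 1 covers every adaptive measurement strategy below the size threshold. Second, distributed inner product estimation is hard with limited quantum communication [ALL22, AS24]. There the parties have only copies of unknown states. Here they have coherent access to a classical description from which the target can be prepared.

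Pseudorandom phase states [JLS18, BS19] rely on a secret key, whereas our oracle is public. Public-key pseudoentanglement [BFG+24] hides the amount of entanglement in a state, which is a different task from certification. For computational limits on entanglement manipulation, see [ABV23, LREJ25].

Partial transposition is used to bound local distinguishability in [DLT02, Har23, AGL24]. Our treatment of queries draws on the hybrid argument [BBBV97], on recording techniques [Zha19], and on the matrix-product approach to Fourier growth [GSTW24].

## 2 Random signs in an entangled basis

### 2.1 The general bound

**Theorem 4.** *Let $\{|e_x\rangle\}$ be an orthonormal basis of $n$ qubits. Suppose that across every cut in $\mathcal C$, every $e_x$ has squared Schmidt coefficients at most $\lambda$. Let $(a_x)$ be a unit vector with $|a_x|^2\le\mu2^{-n}$ for all $x$. For a uniformly random oracle $\sigma$, put*
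$$|\psi_\sigma\rangle=\sum_x\sigma(x)a_x|e_x\rangle,\qquad \rho=\sum_x|a_x|^2|e_x\rangle\langle e_x| .$$
*For every $(\mathcal C,1,e)$ split test of cost $q$, the advantage between $\psi_\sigma$ and $\rho$ satisfies*
$$\mathbf E_\sigma[\operatorname{adv}^2]=O(n\,q^5\,2^e\mu\lambda).$$

When $a_x=2^{-n/2}$, we may take $\mu=1$, and $\rho$ is maximally mixed.

*Proof of Theorem 2 from Theorem 4.* Take the Bell basis, for which $\lambda=2^{-n/2}$. ∎

To check the entanglement claim made after Theorem 2, put $d=2^{n/2}$. The coefficient matrix of the state is $Y=d^{-3/2}\sum_x\sigma(x)Q_x$, where $Q_x$ ranges over the $d^2$ Pauli operators. At most $3d^4$ quadruples survive averaging over $\sigma$, so the expected marginal purity is $\mathbf E\operatorname{tr}[(YY^\dagger)^2]\le3/d$. By Jensen's inequality, the expected entanglement entropy is at least $n/2-\log_2 3$.

*Proof of Theorem 1 from Theorem 4.* The vectors $|e_x\rangle=U_GH^{\otimes n}|x\rangle$ are local Pauli shifts of a graph state. Across a cut $(A,B)$ they have $2^{\operatorname{rk}(A,B)}$ equal Schmidt coefficients, where $\operatorname{rk}(A,B)$ is the rank over $\mathbb F_2$ of the $A\times B$ block of the adjacency matrix [HEB04].

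We claim that with high probability a uniformly random graph satisfies
$$\operatorname{rk}(A,B)\ge\min\{|A|,|B|,n/20\}\quad\text{for all cuts.}$$
Let $a=|A|\le n/2$. If $a\le n/10$, the rows are dependent with probability at most $2^{a-(n-a)}\le2^{-0.8n}$, and there are at most $2^{0.47n}$ such sets $A$. If $a>n/10$, the block has at least $0.09n^2$ entries. At most $2^{0.05n^2}$ such blocks have rank at most $n/20$, by counting factorizations. A union bound proves the claim. Fix such a graph.

Given an $(n-2h)$-qubit test, let Alice perform the measurements on each copy until she has received at least $h$ of its qubits. Bob performs the rest. Alice receives fewer than $n-h$ qubits, so both sides of the cut have size at least $h$. Theorem 4 applies with $\lambda=2^{-h}$. ∎

*Proof of Corollary 1.* Conditioned on $(a_x)$, the signs are uniform. Since $\Pr[|a_x|^2>t]=(1-t)^{2^n-1}$, we may take $\mu=3n$ except with probability $2^{-n}$. The fidelity of $\rho$ with the target is then $\sum_x|a_x|^4\le3n2^{-n}$. Apply Theorem 4 as in the previous proof, followed by Markov's inequality. ∎

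We now prove Theorem 4. Lemmas 1–3 allow several copies per round so that Section 3 can reuse them.

### 2.2 Reduction to one round

**Lemma 1.** *Let $F$ be a random oracle. Let $\rho_0^F,\rho_1^F$ be states of $nT$ qubits, each preparable with at most $T$ queries. Suppose every one-round $(\mathcal C,T,0)$ split test with at most $q$ queries has $|\mathbf E_F\operatorname{adv}|\le\varepsilon(q)$ between these states. Then every $(\mathcal C,T,e)$ split test of cost $q$, receiving $\rho_0^F$ in every round or $\rho_1^F$ in every round, has*
$$\mathbf E_F[\operatorname{adv}^2]\le2^{e+1}q\,\varepsilon(3q).$$

*Proof.* First consider one round with $e\ge1$ qubits of communication. By teleportation, we may replace the communication by a shared maximally entangled state $\Omega$ of local dimension $m=2^e$. As in [VT99], write
$$\Omega=m\cdot\frac{I+m\Omega}{m(m+1)}-(m-1)\cdot\frac{I-\Omega}{m^2-1}.$$
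The two fractions are isotropic states with overlap at most $1/m$ with $\Omega$, so they are separable [HH99]. The parties can prepare either one with classical communication. By linearity, the expected advantage is at most $2^{e+1}\varepsilon(q)$ in absolute value.

Next we square the advantage, using the idea of [BG11]. Alice first simulates the whole test twice by herself, once on each state, and obtains verdicts $b_1$ and $b_0$. The parties then run the real test. They keep its verdict if $b_1>b_0$, negate it if $b_1<b_0$, and reject otherwise. For each $F$, the new advantage is the square of the old one. The new test has cost at most $3q$ and at most $q$ real rounds.

Finally, change the state in the real rounds one round at a time. To compare neighboring hybrids, Alice simulates all the other rounds alone and prepares their states by queries. She can do so because Bob carries only the transcript from one round to the next. This gives a one-round test with at most $3q$ queries. Summing over the hybrids proves the lemma. ∎

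### 2.3 Crossing the runs

Fix a one-round $(\mathcal C,T,0)$ split test with at most $q$ queries, where $q\ge1$. By retaining discarded systems, assume that every instrument has one Kraus operator per outcome. By adding idle steps and dummy queries, assume that the kind of each step is independent of the transcript and that there are exactly $q$ queries.

For a complete transcript $\omega$, let $A$ and $B$ be the sets of lab qubits delivered to Alice and Bob. Let $R_\omega$ and $S_\omega$ be the products of their respective operations, viewed as maps from those qubits to their final registers. The acceptance operator is
$$M_F=\sum_{\omega\text{ accepting}}R_\omega^\dagger R_\omega\otimes S_\omega^\dagger S_\omega ,$$
where the cut in each term depends on $\omega$. For $z,z'\in\{0,1\}^{nT}$, define the *crossed run*
$$\Phi(z,z')=\bigoplus_\omega R_\omega|z_A\rangle\otimes\overline{S_\omega}\,|z'_B\rangle .$$
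Let $\Pi$ project onto the accepting transcripts.

**Lemma 2.** *We have $\langle z'|M_F|z\rangle=\langle\Phi(z',z)|\,\Pi\,|\Phi(z,z')\rangle$. Moreover, $\Phi(z,z')$ is produced by a sequence of isometries, one for each step of the test, with $q$ queries to $F$.*

*Proof.* Since $S_\omega^\dagger S_\omega$ is Hermitian,
$$\langle z_B|\overline{S_\omega^\dagger S_\omega}|z'_B\rangle=\langle z'_B|S_\omega^\dagger S_\omega|z_B\rangle .$$
This proves the identity term by term.

To produce $\Phi(z,z')$, run the test with Bob's operations conjugated, keeping the transcript as a direct-sum index. Answer a delivery of qubit $j$ by appending $|z_j\rangle$ for Alice or $|z'_j\rangle$ for Bob. A conjugated instrument is an instrument, and queries are real matrices. ∎

Thus $\langle z'|M_F|z\rangle$ is a product of contractions: the first crossed run, then $\Pi$, then the second crossed run in reverse. The product contains $2q$ queries.

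Divide the pair $(z,z')$ into $2T$ strings of length $n$, called *slots*. Fix a slot. Along a complete transcript, each of its bits $b$ is used exactly once. It is either *emitted* as $|b\rangle$ in the first run or *absorbed* by $\langle b|$ in the reversed second run. Write $I$ for the emitted coordinates and $J$ for the absorbed ones. Then $\{I,J\}$ is the cut of the corresponding copy.

At any point of the product, let $\mathsf{Past}$ be the set of coordinates of the slot already used, and let $\mathsf{Fut}$ be its complement. These sets are determined by the transcript prefix present at that point. In the first run, that prefix lists the coordinates emitted so far. In the reversed second run, it lists those still to be absorbed. The two descriptions agree at $\Pi$. For every completion of the prefix,
$$\mathsf{Past}\subseteq I\ \text{ in the first run},\qquad \mathsf{Fut}\subseteq J\ \text{ in the second run}.\tag{1}$$

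### 2.4 First and last queries

Suppose $F$ is fixed on a set $X_0$ and has independent entries $F(x)=(\sigma(x),f(x))$ elsewhere. Here $\sigma(x)$ is a uniform sign independent of the optional extra data $f(x)$.

Mark $r\ge1$ slots, call their contents $z_1,\dots,z_r$, and put fixed strings in the other slots. For each marked slot, let $u_i(x,f;\cdot)$ be a vector in $\mathbb C^{2^n}$. We will need to bound sums of the form
$$\Sigma=\sum_{\substack{x_1,\dots,x_r\notin X_0\\ \text{distinct}}}\mathbf E_F\sum_{z_1,\dots,z_r}\ \prod_{i=1}^r\sigma(x_i)\,u_i(x_i,f(x_i);z_i)\ \langle z'|M_F|z\rangle .\tag{2}$$

Let $P_x$ project the input register of the current query onto $x$. A *chain* $W$ is the product of Lemma 2, with the following changes.

- The projector $\Pi$ is restricted to transcripts in which Alice receives a prescribed number of qubits of each copy.
- Each marked slot has two query positions $\alpha_i\le\beta_i$, not shared with other slots. The queries there are replaced by an operator $\Delta_i$ that depends only on $(x_i,f_i)$ and satisfies $\|\Delta_i\|\le2$ and $\Delta_i=P_{x_i}\Delta_iP_{x_i}$.
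- The query at any other position $t$ is replaced by a unitary that depends on $(x_i,f_i)$ only if $\alpha_i<t<\beta_i$.

A chain is a scalar function of the variables $x_i,f_i,z_i$. Its *value* is
$$\Gamma=\sum_{x_1,\dots,x_r}\mathbf E_{f_1,\dots,f_r}\sum_{z_1,\dots,z_r}\ \prod_{i=1}^r u_i(x_i,f_i;z_i)\ W,$$
where the $f_i$ are independent and $f_i$ is distributed as $f(x_i)$.

**Lemma 3.** *We have $|\Sigma|\le(n+1)^T(4rq^2)^r\sup|\Gamma|$, where the supremum is over chains.*

*Proof.* Split $\Pi$ into at most $(n+1)^T$ parts according to how many qubits of each copy Alice receives, and consider one part.

Color the points outside $X_0$ independently and uniformly with $r$ colors, obtaining classes $X_1,\dots,X_r$. The probability that $x_i\in X_i$ for all $i$ is $r^{-r}$ if the $x_i$ are distinct, and zero otherwise. At the price of a factor $r^r$, we may therefore fix a coloring and sum over $x_i\in X_i$.

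Sample $F$ by drawing an oracle $F_0$ and then resampling its entries at $x_1,\dots,x_r$. Fix $F_0$, with query unitary $O_0$. Let $\Delta_i$ be the change in this unitary caused by resampling at $x_i$, and set $\Delta_i=0$ if $x_i\notin X_i$. The color classes are disjoint, so $O_0+\sum_{i\in\Lambda}\Delta_i$ is unitary for every $\Lambda\subseteq[r]$.

Queries are Hermitian, so all $2q$ of them can be expanded as $O_0+\sum_i\Delta_i$. A term containing no $\Delta_i$ vanishes on averaging the resampled sign $\sigma(x_i)$. In the remaining terms every $\Delta_i$ occurs, so we may extend the sum over $x_i$ to all points.

Group these terms by the first and last positions $\alpha_i,\beta_i$ of each $\Delta_i$. There are at most $(2q)^{2r}$ groups. Summing within a group leaves $\Delta_i$ at $\alpha_i$ and $\beta_i$. At every other query position $t$, it leaves the unitary
$$O_0+\sum_{i:\ \alpha_i<t<\beta_i}\Delta_i .$$
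Once the resampled signs are fixed, each group is a chain, up to an overall sign. ∎

### 2.5 Bounding a chain

We bound $\Gamma$ by writing it as a single product of operators on a larger space. Each marked slot receives its own memory and a *window* in the product, specified below. Outside the window, we replace the use of a coordinate $j$ by the following operators. The subscript $\mathrm p$ denotes the party's qubit, and $\mathrm m$ denotes memory qubit $j$.

| | before the window | after the window |
|---|---|---|
| emission | $\sum_b\lvert b\rangle_{\mathrm p}\lvert b\rangle_{\mathrm m}$ | $\sum_b\lvert b\rangle_{\mathrm p}\langle b\rvert_{\mathrm m}$ |
| absorption | $\sum_b\lvert b\rangle_{\mathrm m}\langle b\rvert_{\mathrm p}$ | $\sum_b\langle b\rvert_{\mathrm p}\langle b\rvert_{\mathrm m}$ |

The memory holds the coordinates in $\mathsf{Past}$ before the window, and those in $\mathsf{Fut}$ after it.

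The off-diagonal entries of the table have norm $1$, and the diagonal entries have norm $\sqrt2$. Divide the diagonal entries by $\sqrt2$. By (1), this is exactly compensated by the scalars
$$2^{\min(|\mathsf{Past}|,|I|)/2}\ \text{ at the start of the window},\qquad 2^{\min(|\mathsf{Fut}|,|J|)/2}\ \text{ at its end}.\tag{3}$$
The sizes $|I|$ and $|J|$ are prescribed by the chain, so these scalars depend only on the current prefix. A prefix with no completion in the range of $\Pi$ contributes nothing. On such prefixes we set the operators at the ends of the window to zero.

Deliveries and queries are block diagonal in the transcript, so their norms can be bounded one prefix at a time. An instrument step changes the transcript but leaves $\mathsf{Past}$ and $\mathsf{Fut}$ unchanged. It therefore acts trivially on the memories and remains a contraction, as does its adjoint. The same holds for $\Pi$.

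**Lemma 4.** *In the setting of Theorem 4, suppose there is no extra data $f$, and each $u_i(x;\cdot)$ is $a_xe_x$ or its complex conjugate. Then every chain has $|\Gamma|\le(4\sqrt{\mu\lambda})^r$.*

*Proof.* Just before position $\alpha_i$, copy the query input into a new label register by the isometry $|x\rangle\mapsto|x\rangle|x\rangle$. Just after $\beta_i$, apply the adjoint of this isometry to that query's input and the label. In between, let the label control every dependence on $x_i$. Since $\Delta_i=P_{x_i}\Delta_iP_{x_i}$, this performs exactly the sum over $x_i$.

Let the window be the single moment just after the label is created. There, controlled on the label $x$, apply to the memory
$$E_x=\sum_{z\in\{0,1\}^n}u_i(x;z)\,|z_{\mathsf{Fut}}\rangle\langle z_{\mathsf{Past}}|,$$
multiplied by both scalars in (3). Along each complete transcript, expanding the memory in the standard basis gives the sum over $z_i$ with coefficients $u_i(x_i;z_i)$. Hence the enlarged product equals $\Gamma$.

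Let $\lambda_x(S)$ be the largest eigenvalue of the marginal of $e_x$ on $S$. Then
$$\|E_x\|^2=|a_x|^2\lambda_x(\mathsf{Past})=|a_x|^2\lambda_x(\mathsf{Fut}).$$
Taking a partial trace shows that $2^{|S|}\lambda_x(S)\le2^{|S'|}\lambda_x(S')$ whenever $S\subseteq S'$.

If the window lies in the first run, then by (1) the rescaled operator has squared norm
$$|a_x|^2\,2^{|\mathsf{Past}|+|J|}\lambda_x(\mathsf{Past})\le|a_x|^2\,2^n\lambda_x(I)\le\mu\lambda .$$
If it lies in the second run, the squared norm is
$$|a_x|^2\,2^{|I|+|\mathsf{Fut}|}\lambda_x(\mathsf{Fut})\le|a_x|^2\,2^n\lambda_x(J)\le\mu\lambda .$$
Each marked slot also contributes at most two factors $\Delta_i$, each of norm at most $2$. All other factors are contractions. ∎

*Proof of Theorem 4.* A one-round test without quantum communication has expected advantage
$$\sum_{x\ne y}\mathbf E_\sigma\big[\sigma(x)\sigma(y)\,a_x\overline{a_y}\,\langle e_y|M_\sigma|e_x\rangle\big].$$
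This is (2) with $T=1$, $r=2$ and $X_0=\emptyset$. By Lemmas 3 and 4, its absolute value is at most $1024(n+1)q^4\mu\lambda$. The state $\psi_\sigma$ can be prepared with one query, and $\rho$ with none. Lemma 1 completes the proof. ∎

## 3 An exponential lower bound for the two-basis oracle

### 3.1 The states

Divide the qubits into two *words* of length $N=n/2$. Call a cut *balanced* if each side contains at least a quarter of each word. Put $k=\lfloor N/128\rfloor$ and $D=2^k$.

Choose a binary $k\times N$ matrix $L$, with columns $L_j$, such that
$$\operatorname{bias}(y):=\frac1N\sum_{j=1}^N(-1)^{y\cdot L_j}\le\frac18\qquad\text{for all }y\ne0 .$$
By Hoeffding's inequality, a random matrix fails with probability at most $2^ke^{-N/128}<1$. Any such $L$ has rank $k$. For $x\in\mathbb F_2^k$, let
$$K^x=\{(w^1,w^2)\in\mathbb F_2^N\times\mathbb F_2^N:\ Lw^1=Lw^2=x\}.$$
These are disjoint cosets of $K=K^0$. Write $K_S$ for the projection of $K$ onto a set $S$ of coordinates.

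**Lemma 5.** *If $S$ is contained in one side of a balanced cut, then $2^{|S|}/|K_S|\le64$.*

*Proof.* Since $K=\ker L\times\ker L$, it suffices to prove the bound $8$ within one word. The index of the projection of $\ker L$ in $\mathbb F_2^S$ equals the size of the subspace
$$Y=\{y:\ y\cdot L_j=0\text{ for all }j\notin S\}.$$
The fraction of columns orthogonal to $Y$ is $\mathbf E_{y\in Y}\operatorname{bias}(y)\le1/|Y|+1/8$. This fraction is at least $1/4$, so $|Y|\le8$. ∎

Let the oracle entries $F(x)=(\sigma(x),w(x))$ be independent and uniform in $\{\pm1\}\times K^x$. The target is
$$|\psi\rangle=D^{-1/2}\sum_{x\in\mathbb F_2^k}\sigma(x)\,|w^1(x)\rangle\otimes H^{\otimes N}|w^2(x)\rangle .$$
It can be prepared with one query, because the index $x=Lw^1(x)$ can be erased by CNOT gates. Its amplitudes are
$$\langle s,t|\psi\rangle=2^{-(k+N)/2}\,\sigma(x)\,(-1)^{t\cdot w^2(x)}\,\mathbf 1[s=w^1(x)],\qquad x=Ls,$$
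$$\langle s,t|H^{\otimes n}|\psi\rangle=2^{-(k+N)/2}\,\sigma(x)\,(-1)^{s\cdot w^1(x)}\,\mathbf 1[t=w^2(x)],\qquad x=Lt.$$
Two queries to $F$ therefore simulate one query to the two-basis oracle, even in superposition.

Let $\psi'$ be obtained by multiplying $\sigma(x)$ by $-1$ whenever the first bit of $x$ is $1$. It is orthogonal to $\psi$. Let $\psi_\tau$ be obtained by replacing $\sigma$ with a sign function $\tau$, and put
$$\rho_T=\mathbf E_\tau\big[|\psi_\tau\rangle\langle\psi_\tau|^{\otimes T}\big]$$
for uniform $\tau$. The states $\psi^{\otimes T}$, $\psi'^{\otimes T}$ and $\rho_T$ can each be prepared with $T$ queries.

### 3.2 Proof of the lower bound

The party that receives a qubit can apply a Hadamard gate to it. We may therefore omit these gates and work with $D^{-1/2}\sum_x\sigma(x)|w(x)\rangle$. Let $\mathcal C$ be the family of balanced cuts.

**Lemma 6.** *Let $f(x)=w(x)$ and $u_i(x,w;z)=\mathbf 1[z=w]$. Then every chain has $|\Gamma|\le256^r$.*

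*Proof.* Use the construction of Section 2.5, with the window of slot $i$ running from just before $\alpha_i$ to just after $\beta_i$. At its start and end, apply respectively
$$|K|^{-1/2}\sum_xP_x\otimes\sum_{w\in K^x}|w\rangle\langle w_{\mathsf{Past}}|\qquad\text{and}\qquad|K|^{-1/2}\sum_xP_x\otimes\sum_{w\in K^x}|w_{\mathsf{Fut}}\rangle\langle w| ,$$
each multiplied by its scalar from (3).

Inside the window the memory holds $w$, which determines $x$. This register controls the queries, the emissions $|w_j\rangle$ and the absorptions $\langle w_j|$. Along each complete transcript, expanding the memory gives $\sum_x\mathbf E_{w\in K^x}$ with $z_i=w$. So the enlarged product equals $\Gamma$.

Each value of $w_{\mathsf{Past}}$ has at most $|K|/|K_{\mathsf{Past}}|$ extensions in $K^x$. The rescaled starting operator therefore has squared norm at most
$$2^{\min(|\mathsf{Past}|,|I|)}\big/|K_{\mathsf{Past}}| .$$
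In the first run, $\mathsf{Past}\subseteq I$, and Lemma 5 bounds this by $64$. In the second run, $\mathsf{Past}\supseteq I$, so it is at most $2^{|I|}/|K_I|\le64$. The same argument with $\mathsf{Fut}$ and $J$ bounds the ending operator. Each marked slot thus contributes at most $8\cdot2\cdot2\cdot8=256$, and all other factors are contractions. ∎

**Lemma 7.** *For every one-round $(\mathcal C,T,0)$ split test with at most $q$ queries to $F$, where $q\ge1$, the advantage between $\psi^{\otimes T}$ and $\rho_T$ satisfies*
$$|\mathbf E_F\operatorname{adv}|\le(2T)^{2T}(n+1)^T\,\frac{\kappa^2}{D},\qquad\kappa=2048\,Tq^2 .$$
*The same bound holds with $\psi'$ in place of $\psi$.*

*Proof.* We may assume $\kappa^2\le D$. The acceptance probability on $\psi^{\otimes T}$ is
$$D^{-T}\sum_{x_1,\dots,x_{2T}}\ \prod_{s=1}^{2T}\sigma(x_s)\ \langle w(x_{T+1}),\dots,w(x_{2T})|M_F|w(x_1),\dots,w(x_T)\rangle .$$
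The tuples in which every value occurs an even number of times contribute exactly $\operatorname{tr}(M_F\rho_T)$. Group the other tuples by their pattern of equalities. There are at most $(2T)^{2T}$ patterns. Consider one with $r$ singleton classes and $p$ larger classes.

If $r=0$, at least two classes have odd size at least $3$, so $p\le T-1$. Entries of $M_F$ have modulus at most $1$, and the pattern contributes at most $1/D$.

If $r\ge1$, then $p\le T-\lceil r/2\rceil$. Fix the values of the larger classes, let $X_0$ be the set of these values, and condition on $F$ restricted to $X_0$. Up to a fixed sign, the sum over the singleton values has the form (2). In the proof of Lemma 3, points of $X_0$ contribute nothing to the resulting chains, so Lemma 6 applies to them. The sum is thus at most $(n+1)^T(1024\,rq^2)^r\le(n+1)^T\kappa^r$. The pattern contributes at most
$$(n+1)^T\kappa^rD^{-\lceil r/2\rceil}\le(n+1)^T\kappa^2/D .$$

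For $\psi'$, flip the same known set of signs in the oracle. This preserves the distribution of $F$ and the number of queries. ∎

*Proof of Theorem 3.* We first express the test as a split test with balanced cuts. In case 2, choose the words so that the fixed bipartition halves each of them.

In case 1, associate to each measurement the vector $v\in\mathbb Z^2$ that counts its qubits in the two words. Let $g$ be Alice's total so far minus Bob's, for the current copy. Assign the next measurement so that the increment $\pm v$ has nonpositive inner product with $g$. When the copy is finished,
$$\|g\|_2^2\le\sum\|v\|_2^2\le\frac n{16}\sum\|v\|_1=\frac{n^2}{16}.$$
So in each word the two shares differ by at most $n/4=N/2$, and the cut is balanced.

A test of cost $q$ with the two-basis oracle has cost at most $2q$ with the oracle $F$. Apply Lemmas 1 and 7 to compare each of $\psi^{\otimes T}$ and $\psi'^{\otimes T}$ with $\rho_T$. The advantage between $\psi$ and $\psi'$ then satisfies
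$$\mathbf E_F[\operatorname{adv}^2]=O\big(2^e\,q^5\,(2T)^{2T+2}(n+1)^T\,2^{-k}\big).$$
If $q\le2^{cn}$, $e\le cn$ and $T\le cn/\log_2 n$, this is at most $2^{(9c-1/256+o(1))n}$. For $c=10^{-4}$ it tends to zero. A correct test would have advantage at least $1/3$ for every $F$, which is a contradiction. ∎

## A Optimality of the threshold

We recall the wire-cutting argument of [PHOW20]. Every one-qubit operator $\xi$ satisfies
$$\xi=\frac12\sum_{Q\in\{I,X,Y,Z\}}\operatorname{tr}(Q\xi)\,Q .$$
For each of $h<n$ lab qubits, choose $Q$ uniformly and measure it. Tell the next device to prepare, in its place, a uniformly random vector from an eigenbasis of $Q$. Record four times the product of the measured and prepared eigenvalues.

That device applies the inverse circuit to the $h$ fresh qubits and the other $n-h$ lab qubits. Multiply the indicator of the all-zero outcome by the $h$ recorded numbers. The result is an unbiased estimate of $\langle\psi|\rho|\psi\rangle$ with magnitude at most $4^h$. Hence an $(n-h)$-qubit test estimates the fidelity to error $\epsilon$ with $O(16^h/\epsilon^2)$ copies and uses of the circuit.

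## B Efficient certification with four copies of memory

*Proof of Proposition 1.* Let $\psi_A,\psi_B$ be the marginals of the target, and put $\eta=1-\operatorname{tr}\psi_A^2$. Using swap tests on copies that she prepares herself, Alice selects with high probability a true statement among "$\eta\le\epsilon/50$" and "$\eta\ge\epsilon/100$".

**Case $\eta\le\epsilon/50$.** The parties estimate $u_A=1-\operatorname{tr}(\rho_A\psi_A)$ and $u_B=1-\operatorname{tr}(\rho_B\psi_B)$ by local swap tests against their own copies. If $\rho=\psi$, then $u_A+u_B=2\eta\le\epsilon/25$.

For soundness, let $\pi=\pi_A\otimes\pi_B$ project onto the leading Schmidt term of $\psi$, whose weight is at least $1-\eta$. Since $\psi_A\preceq\pi_A+\eta I$, and likewise for $B$,
$$1-\operatorname{tr}(\rho\pi)\le u_A+u_B+2\eta .$$
Also $\|\psi-\pi\|\le\sqrt\eta$, which gives $I-\psi\preceq2(I-\pi)+2\eta I$. So infidelity at least $\epsilon$ forces $\epsilon\le2(u_A+u_B)+6\eta$, and hence $u_A+u_B\ge0.44\epsilon$. The two cases are distinguished with $O(1/\epsilon^2)$ swap tests.

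**Case $\eta\ge\epsilon/100$.** We use the three-copy case of universal entanglement concentration [MH07]. On one party's shares of three copies, let $C$ be the cyclic shift and let $X$ swap the first two shares. On the orthogonal complement of the fixed space of $C$, the operators $X$ and $Z=(C-C^\dagger)/(i\sqrt3)$ are anticommuting involutions. They define a qubit.

Each party measures whether its shares lie in that complement. If both succeed, each swaps its qubit into a fresh register. This takes $O(n)$ gates. Let $\xi$ be the resulting two-qubit state. Successful attempts produce independent copies of $\xi$.

The vector $|\psi\rangle^{\otimes3}$ is fixed by $C\otimes C$ and by $X\otimes X$. So when $\rho=\psi$, the state $\xi$ is exactly the Bell state with $X\otimes X=1$ and $Z\otimes Z=-1$. An attempt then succeeds with probability
$$\tfrac23(1-\operatorname{tr}\psi_A^3)\ge\tfrac23\eta\ge\epsilon/150 .$$

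The protocol has two stages.

1. Produce $O(n^2/\epsilon^2)$ pairs. On each, check one of the two Bell constraints, chosen at random. Reject if any check fails.
2. Repeat the following $O(1/\epsilon)$ times. Hold a fresh lab copy, and teleport Bob's share to Alice one qubit at a time, producing pairs as needed. Alice applies the inverse circuit and rejects unless she obtains all zeros.

The parties also reject if the number of attempts exceeds a sufficiently large polynomial. They hold at most four lab copies at a time, and they accept $\psi$ with high probability.

Now suppose $\langle\psi|\rho|\psi\rangle\le1-\epsilon$. If $\xi$ has Bell infidelity greater than $(\epsilon/2n)^2$, each check in the first stage fails with at least half that probability. That stage then rejects with high probability. Otherwise $\xi$ is within trace distance $\epsilon/2n$ of the Bell state, and the teleported copy is within trace distance $\epsilon/2$ of $\rho$. Each repetition of the second stage then rejects with probability at least $\epsilon/2$. ∎
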